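# The Duality Gap of Robust Budget Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Robust Budget Allocation, an advertiser spreads a continuous budget over channels while an adversary picks the transmission probabilities from a confidence set. Staib and Jegelka [2017] certify solutions of this nonconvex-concave game by its min-max value, and conjecture that strong duality holds. We show that it fails for both of their uncertainty sets, and determine by how much it can fail. Under any separable convex budget constraint, the min-max value is at most $e/(e-1)$ times the max-min value, plus one person. This factor is optimal already for D-norm uncertainty. It is also the exact threshold for approximating the min-max value in polynomial time: it is NP-hard to tell instances with no gap from instances with essentially the largest gap. For ellipsoids with correlations, the worst ratio jumps to $\Theta(n/\log n)$, where $n$ is the number of people.

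## 1 Introduction

Models of influence guide decisions on where to advertise and whom to inform [Kempe et al., 2003; Alon et al., 2012]. Their parameters are estimated from data. One therefore wants a decision that withstands estimation error, together with a certificate that no other decision does much better.

In *Budget Allocation* [Alon et al., 2012], a bipartite graph with edge set $E$ joins channels $S$ to a set $T$ of $n$ people. An attempt by channel $s$ to influence person $t$ fails with probability $x_{st}$. A budget $y\in\mathbb R_+^S$ influences
$$\mathcal I(y;x)=\sum_{t\in T}\Big(1-\prod_{s:(s,t)\in E}x_{st}^{\,y(s)}\Big)$$
people in expectation. Staib and Jegelka [2017] let $y$ range over a convex set $\mathcal Y$ and $x$ over an uncertainty set $\mathcal X$. The two orders of play give the values
$$L=\max_{y\in\mathcal Y}\min_{x\in\mathcal X}\mathcal I(y;x)\;\le\;U=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\mathcal I(y;x).$$

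Here $L$ is the robust optimum. Each $x\in\mathcal X$ certifies the upper bound $\Phi(x)=\max_{y\in\mathcal Y}\mathcal I(y;x)$, and $U$ is the best such bound. The algorithm of Staib and Jegelka uses these certificates for its step size and its stopping rule. The gap closed in all their experiments, and their Conjecture 3.1 states that $U=L$.

A small example refutes the conjecture (Section 2.1). The main question is then how much of it survives. The influence is not quasiconvex in $x$, so there is no evident reason for $U/L$ to be bounded. Our key observation is that a randomized adversary can be made deterministic one person at a time, by pooling that person's outcomes into three classes. The loss in this operation turns out to be the best possible.

Write $\kappa=e/(e-1)\approx1.582$. Our results are the following.

1. For a class of uncertainty sets that includes both sets of Staib and Jegelka, $U\le\kappa L+1$ (Theorem 3.1). The factor $\kappa$ cannot be lowered, whatever additive constant is allowed (Theorem 3.2).
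2. For D-norm uncertainty and polytopes $\mathcal Y$, it is NP-hard to distinguish $U=L$ from $U\ge(\kappa-\varepsilon)L$ (Theorem 4.1). A certificate within a factor $\kappa+\varepsilon$ of the best can be found in polynomial time (Theorem 4.2).
3. For general convex uncertainty sets, the worst ratio $U/L$ is $\Theta(n/\log n)$. Ellipsoids with non-diagonal covariance attain this order (Theorem 5.1).

### 1.1 Background and Related Work

We first review the closest results and the tools that we borrow.

#### 1.1.1 Duality gaps of separable problems

The Shapley–Folkman lemma bounds the duality gap of a separable nonconvex problem by, roughly, the number of coupling constraints times the nonconvexity of one term [Aubin and Ekeland, 1976; Udell and Boyd, 2016]. In our game every channel couples the people through the advertiser's response. That approach therefore pays for about $|S|$ people, and says nothing when $|S|\ge n$. We use its extreme-point argument only for the adversary's budget, where it produces the term $+1$.

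#### 1.1.2 Related problems

The closest result in spirit is due to Bertsimas et al. [2016]. For flow interdiction with $\Gamma$ deleted arcs, they identify the max-min value with the value of a randomized interdictor, and prove a tight ratio of $\Gamma+1$ between the two orders of play. Lemma 2.1(b) is the analogue of their identification. Our ratio does not grow with the adversary's budget.

The constant $\kappa$ is familiar from rounding in coverage problems, including integer Budget Allocation [Alon et al., 2012; Soma et al., 2014]. Here both players have convex strategy sets, and the constant measures only the order of play. Our reduction combines constant-size cliques with Ramsey's theorem, a device used by Chekuri and Khanna [2004] for packing problems.

#### 1.1.3 Robust influence

Robust Influence Maximization [He and Kempe, 2016; Chen et al., 2016] concerns discrete seed sets and worst-case approximation ratios. For the continuous game above, Staib and Jegelka [2017, 2020] solve the inner minimization through continuous submodularity. Our results concern the outer game and do not affect that part of their work. We know of no earlier resolution of their conjecture, and of no earlier bound on $U/L$.

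## 2 Robust Budget Allocation and Its Dual

Throughout, $\mathcal Y\subset\mathbb R_+^S$ and $\mathcal X\subset(0,1]^E$ are nonempty, compact and convex. A *total budget* is a set $\mathcal Y=\{y\ge0:\sum_s y(s)\le C\}$. Let $x_t$ be the block of $x$ on the edges at person $t$.

### 2.1 Uncertainty Sets

We call $\mathcal X$ *budgeted* if
$$\mathcal X=\Big\{x\in\mathrm{Box}(l,u):\ \sum_{t\in T}R_t(x_t)\le\gamma\Big\}$$
for continuous convex functions $R_t$. Both sets of Staib and Jegelka, built around an estimate $\hat x>0$, have this form.

**D-norm uncertainty.** Here $l=\hat x$ and $R_t(x_t)=\sum_s(x_{st}-\hat x_{st})/(u_{st}-\hat x_{st})$. An edge with $u_{st}=\hat x_{st}$ is known exactly and contributes zero.

**Ellipsoidal uncertainty.** This is the set $\{x\in\mathrm{Box}(0,1):(x-\hat x)^\top\Sigma^{-1}(x-\hat x)\le\gamma\}$. For independent estimates, $\Sigma$ is diagonal. Replacing $x$ by $x\vee\hat x$ then preserves feasibility and does not increase $\mathcal I$. So we may restrict to $\mathrm{Box}(\hat x,1)$, and the set is budgeted.

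**Fact 2.1.** *Strong duality fails for two channels, two people and D-norm uncertainty.*

*Proof.* Take two disjoint edges, $\hat x=(\frac12,\frac12)$, $u=(1,1)$, $\gamma=1$ and total budget $4$. Then $\mathcal X=\{x\in[\frac12,1]^2:x_1+x_2\le\frac32\}$. The adversary can disable the better funded channel, so $L\le3/4$.

Now fix $x\in\mathcal X$. If some $x_i\le2/3$, spending everything on channel $i$ yields at least $65/81$. Otherwise $y=(2,2)$ yields $2-x_1^2-x_2^2\ge2-(\frac23)^2-(\frac56)^2=31/36$. Hence $U>4/5$. ∎

### 2.2 Tangent Bounds

Define $z(x_t)\in\mathbb R_+^S$ by $z(x_t)_s=-\ln x_{st}$ on edges, and by zero elsewhere. Each coordinate is convex in $x_t$. With $\varphi(a)=1-e^{-a}$,
$$\mathcal I(y;x)=\sum_t\varphi(\langle y,z(x_t)\rangle).$$
For $a\ge0$, the concave function $\varphi$ is the minimum of its tangents:
$$\varphi(a)=\min_{0\le\theta\le1}\{g(\theta)+\theta a\},\qquad g(\theta)=1-\theta+\theta\ln\theta.\tag{1}$$
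The function $g$ is convex and decreasing, with $g(0)=1$ and $0\le g(\theta)\le1-\theta$.

Let $\sigma(w)=\max_{y\in\mathcal Y}\langle y,w\rangle$. This function is convex, positively homogeneous and nondecreasing. For $\theta\in[0,1]^T$, put
$$\Psi(\theta,x)=\sum_t g(\theta_t)+\sigma\Big(\sum_t\theta_t z(x_t)\Big).$$
For a random pair $(\theta,x)$, put
$$G=\sum_t\mathbb E[g(\theta_t)],\qquad W=\sigma\Big(\sum_t\mathbb E[\theta_t z(x_t)]\Big).\tag{2}$$
All random variables in this paper take finitely many values.

**Lemma 2.1.** *(a) For every $x$, $\Phi(x)=\min_\theta\Psi(\theta,x)$. (b) Some random pair $(\theta,x)\in[0,1]^T\times\mathcal X$ has $G+W=L$.*

*Proof.* We use the minimax theorem for continuous convex-concave functions on compact convex sets [Sion, 1958]. For (a), substitute (1) and exchange $\max_y$ with $\min_\theta$.

For (b), let $Q$ be the convex hull of the compact set of all points $\big(\sum_t g(\theta_t),\sum_t\theta_t z(x_t)\big)$. By (1),
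$$L=\max_{y\in\mathcal Y}\min_{(c,w)\in Q}\big(c+\langle y,w\rangle\big)=\min_{(c,w)\in Q}\big(c+\sigma(w)\big).$$
A minimizer is a finite convex combination of these points, which defines the random pair. ∎

**Lemma 2.2.** *If $L<1$, then $U\le-\ln(1-L)$.*

*Proof.* The function $\Lambda(y,x)=\sum_t\langle y,z(x_t)\rangle$ is linear in $y$ and convex in $x$, so it has a minimax value $v$. Since $\varphi$ is subadditive and $\varphi(a)\le a$, we have $\varphi(\Lambda)\le\mathcal I\le\Lambda$. Hence $\varphi(v)\le L$ and $U\le v$. ∎

## 3 The Duality Gap under a Budget

### 3.1 Rounding a Randomized Adversary

By Lemma 2.1, bounding $U$ in terms of $L$ amounts to replacing a random pair $(\theta,x)$ by a deterministic one. Plain averaging fails. An outcome in which $\theta_t$ is tiny may have a huge $z(x_t)$, which barely affects $W$ but can dominate the average. The next lemma averages within three classes instead. Its second conclusion holds in every outcome, so no error accumulates over the channels.

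**Lemma 3.1.** *Let $(\theta,x)$ be a random pair for one person, with $\theta\in[0,1]$ and $x$ in that person's box. There is a random pair $(\theta',x')$ in the same domain, with at most three values, such that*

1. *$\mathbb E[R(x')]\le\mathbb E[R(x)]$ for every convex $R$;*
2. *$\theta'z(x')\le\kappa\,\mathbb E[\theta z(x)]$ coordinatewise, in every outcome;*
3. *$\mathbb E[g(\theta')]\le\kappa\,\mathbb E[g(\theta)]$.*

*Proof.* Define the random weights
$$h_1=\min(1,\kappa\theta),\qquad h_2=\min(1,3\kappa\theta)-h_1,\qquad h_3=(1-3\kappa\theta)_+ .$$
They are nonnegative and sum to one, and they satisfy $h_1\le\kappa\theta$ and $h_2\le2\kappa\theta$. Let $H_j=\mathbb E[h_j]$. With probability $H_j$, let $(\theta',x')=(\theta^j,x^j)$, where
$$x^j=\mathbb E[h_jx]/H_j,\qquad\theta^1=H_1,\quad\theta^2=H_2/2,\quad\theta^3=0.$$
Classes with $H_j=0$ are omitted.

Jensen's inequality gives $H_jR(x^j)\le\mathbb E[h_jR(x)]$, and summing over $j$ proves the first claim. It also gives $H_jz(x^j)\le\mathbb E[h_jz(x)]$. The second claim now follows from the bounds on $h_1$ and $h_2$.

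For the third claim, let $F(q)=(1-q)\,g(1-q)$, so that $F(0)=0$. Writing $H=1-q$, we have
$$F'(q)=H-1-2H\ln H.$$
Since $-H\ln H\le1-H$, we get $F'(q)\le q$. Maximizing over $H$ also gives $F'(q)\le2e^{-1/2}-1<1/4$. Integrating the first bound over $[0,H_2]$ and the second over $[H_2,H_2+H_3]$ yields
$$H_1g(H_1)=F(H_2+H_3)\le H_2^2/2+H_3/4.$$
Moreover, $H_2\,g(H_2/2)\le H_2-H_2^2/2$. The quadratic terms cancel, and
$$\mathbb E[g(\theta')]\le H_2+\tfrac54H_3=\mathbb E\big[(1-\kappa\theta)_++\tfrac14(1-3\kappa\theta)_+\big]=\mathbb E\big[\max\{0,\ 1-\kappa\theta,\ \tfrac54-\tfrac74\kappa\theta\}\big].$$
Each term of the maximum is at most $\kappa g(\theta)$. Indeed, $g\ge0$, and (1) gives
$$\kappa\big(g(\theta)+\theta\big)\ge\kappa\varphi(1)=1,\qquad\kappa\big(g(\theta)+\tfrac74\theta\big)\ge\kappa\varphi(\tfrac74)>1.3.\qquad∎$$

**Proposition 3.1.** *Let $\mathcal X$ be budgeted. For each $t$, let $(\theta_t,x_t)$ be a random pair as in Lemma 3.1, and suppose that $\sum_t\mathbb E[R_t(x_t)]\le\gamma$. Then some $x'\in\mathcal X$ has $\Phi(x')\le\kappa(G+W)+1$.*

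*Proof.* Lemma 3.1 gives each person at most three options $(\theta_t^j,x_t^j)$. Consider the linear program
$$\min_{\pi\ge0}\ \sum_{t,j}\pi_{tj}\,g(\theta_t^j)\quad\text{s.t.}\quad\sum_{t,j}\pi_{tj}R_t(x_t^j)\le\gamma,\qquad\sum_j\pi_{tj}=1\ \ (t\in T).\tag{3}$$
By the first and third claims of the lemma, it is feasible and has value at most $\kappa G$.

An optimal vertex has at most $n+1$ positive coordinates, so at most one person is split between options. Among the options that this person uses, keep the one with the least $R_t$. This preserves the budget and raises the objective by at most $1$.

We obtain a deterministic pair $(\theta',x')$ with $x'\in\mathcal X$ and $\sum_t g(\theta_t')\le\kappa G+1$. By the second claim, $\sigma(\sum_t\theta_t'z(x_t'))\le\kappa W$. Lemma 2.1(a) finishes the proof. ∎

**Theorem 3.1.** *For every graph, every $\mathcal Y$ and every budgeted $\mathcal X$,*
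$$U\le\frac{e}{e-1}\,L+1\qquad\text{and}\qquad U\le2.7\,L.$$

*Proof.* The first bound is Proposition 3.1 applied to the pair of Lemma 2.1(b). It implies the second when $L\ge0.9$. For $L<0.9$, Lemma 2.2 and convexity give $U\le(\ln10/0.9)L\le2.6L$. ∎

### 3.2 Matching Lower Bounds

Our examples are perfect matchings, with $S=T=\{1,\dots,n\}$. Fix an integer $b\ge3$, and rescale by $x_t=1-c_t/b$ and $y=bv$, where $0\le c_t\le2$. Then
$$\mathcal I(y;x)=\sum_t\big(1-(1-c_t/b)^{bv_t}\big)\ge\sum_t\varphi(c_tv_t).\tag{4}$$
Let $\varphi_b(a)=1-(1-a/b)^b$. It is concave on $[0,2]$ and tends to $\varphi(a)$ as $b\to\infty$. By concavity in $v$, for any set $A$ of people,
$$c=a\mathbf 1_A\ \text{ and }\ \sum_{t\in A}v_t\le|A|\quad\Longrightarrow\quad\mathcal I(y;x)\le|A|\,\varphi_b(a).\tag{5}$$

The adversary will have to leave a total exposure $\sum_t c_t\ge N$, with $N$ much smaller than $n$. An advertiser who moves first must spread the budget, and the adversary then concentrates the exposure to exploit diminishing returns. An advertiser who moves second can saturate the highly exposed people at almost no cost, and faces almost no diminishing returns on the others.

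**Lemma 3.2.** *Let $1/\delta\ge4$ and $N\ge1$ be integers, and let $\ell=\delta^{-3}$. Suppose that $b\mathbf 1\in\mathcal Y$, and that every set of at least $\delta N$ people has an $\ell$-element subset $K$ with $bN\mathbf 1_K\in\mathcal Y$. If $\sum_t\min(1,c_t)\ge N$, then $\Phi(x)\ge(1-3\delta)N$.*

*Proof.* Let $P=\{t:c_t>\delta\}$, and choose $A\subseteq P$ of size $\min(|P|,N)$. The assumption on $c$ gives $\sum_{t\notin P}c_t\ge N-|A|$.

Remove disjoint sets $K_1,\dots,K_j$ of the stated kind from $A$ until fewer than $\delta N$ people remain. Then $j\le N/\ell$. Put
$$v=(1-\delta)\mathbf 1+\frac{\delta N}{j}\sum_{i=1}^j\mathbf 1_{K_i},$$
or $v=\mathbf 1$ if $j=0$. By convexity, $bv\in\mathcal Y$.

A person in some $K_i$ has $c_tv_t\ge\delta^2\ell=1/\delta$, and so contributes at least $1-\delta$ to (4). A person outside $P$ contributes at least $\varphi((1-\delta)c_t)\ge(1-2\delta)c_t$, because $\varphi(a)\ge a(1-a)$. The total is at least
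$$(1-\delta)(|A|-\delta N)+(1-2\delta)(N-|A|)\ge(1-3\delta)N.\qquad∎$$

**Theorem 3.2.** *For every $\varepsilon>0$ there are arbitrarily large perfect matchings, with a total budget and D-norm uncertainty, for which $L=\Omega_\varepsilon(n)$ and*
$$U\ge\Big(\frac e{e-1}-\varepsilon\Big)L.$$
*For ellipsoidal uncertainty with $\Sigma$ a multiple of the identity, there are such instances with $L=\Omega(n)$ and $U\ge1.2\,L$.*

*Proof.* Take $N\ge\ell/\delta$ divisible by $8$, $n=\ell N$, and total budget $bn$. Then $\mathcal Y$ meets the hypotheses of Lemma 3.2. Since $\sum_t v_t\le n$, any number of least funded channels form a set $A$ with $\sum_{t\in A}v_t\le|A|$.

*D-norm.* Let $\hat x_t=1-1/b$, $u_t=1$ and $\gamma=n-N$. In the variables $c$, the uncertainty set is
$$\Big\{c\in[0,1]^n:\ \sum_t c_t\ge N\Big\}.\tag{6}$$
Applying (5) with $a=1$ to the $N$ least funded channels gives $L\le N\varphi_b(1)$. Equality holds, since $v=\mathbf 1$ yields $\sum_t\varphi_b(c_t)\ge\varphi_b(1)\sum_t c_t$. Lemma 3.2 gives $U\ge(1-3\delta)N$. Now take $\delta$ small and $b$ large.

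*Ellipsoid.* Let $\hat x_t=1-2/b$, $\Sigma=(2/b)^2I$ and $\gamma=n-N$. The set becomes
$$\Big\{c\in[0,2]^n:\ \sum_t(c_t-c_t^2/4)\ge N\Big\}.$$
Since $c-c^2/4\le\min(1,c)$, again $U\ge(1-3\delta)N$. Theorem 3.1 then gives $L=\Omega(n)$ for fixed $\delta$.

The set contains $\frac43\mathbf 1_A$ whenever $|A|=9N/8$. So (5) gives $L\le\frac98\varphi_b(\frac43)N$. Finally, $\frac98\varphi(\frac43)<0.829<1/1.2$. ∎

**Consequence for the stopping rule.** Algorithm 1 of Staib and Jegelka [2017] stops when $\Phi(x^{(k)})-\min_x\mathcal I(y^{(k)};x)$ falls below a tolerance. This difference is never less than $U-L$. On the instances above, the algorithm with exact inner solves therefore never stops, even if the tolerance is a small constant fraction of the population.

**The additive term.** Some additive term is needed next to $\kappa L$ in Theorem 3.1. Appendix A gives D-norm instances with $L\approx0.8$ and $U>1.87\,L$.

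## 4 Complexity of the Dual Bound

One might still hope to recognize the instances that satisfy strong duality, or to compute the best certificate. Both tasks are hard, up to the full factor of Theorem 3.1.

In this section $\mathcal X$ is a D-norm set with rational data, and $\mathcal Y$ is the convex hull of a given list of rational vectors. Such a set models a budget divided among packages of channels, and projection onto it is a convex quadratic program.

**Theorem 4.1.** *For every $\varepsilon\in(0,\kappa-1)$, it is NP-hard to distinguish instances with $U=L$ from instances with $U\ge(\kappa-\varepsilon)L$. This holds for perfect matchings, and even when $L$ is given.*

*Proof.* For every fixed $\eta\in(0,\frac12)$, it is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\eta}$ from those with independence number at most $n^\eta$ [Håstad, 1999; Zuckerman, 2007].

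Choose constants $\delta$ and $b$ as in Section 3.2, with $(1-3\delta)/\varphi_b(1)\ge\kappa-\varepsilon$. Let $\ell=\delta^{-3}$, $\eta=1/(2\ell)$ and $N=\lceil n^{1-\eta}\rceil$. We may assume that $n$ is large, so that $\ell N\le n$.

Given a graph, create one channel and one person for each vertex. Use the uncertainty set (6) and the polytope
$$\mathcal Y=\mathrm{conv}\big(\{b\mathbf 1\}\cup\{bN\mathbf 1_K:\ K\text{ is a clique of size }\ell\}\big).$$
The instance has polynomial size. We have $b\mathbf 1\in\mathcal Y$, and every $bv\in\mathcal Y$ has $\sum_t v_t\le n$. Hence $L=N\varphi_b(1)$, as in Theorem 3.2.

Suppose the graph has an independent set $A$ of size $N$. It meets each clique at most once, so $\sum_{t\in A}v_t\le N$ for all $bv\in\mathcal Y$. By (5), the choice $c=\mathbf 1_A$ has $\Phi\le N\varphi_b(1)$. Thus $U=L$.

Suppose instead that the independence number is $a\le n^\eta$. By the Ramsey bound of Erdős and Szekeres [1935], every set of $\binom{a+\ell-1}{\ell-1}$ vertices contains a clique of size $\ell$. This number is at most $(a+1)^{\ell-1}=O(\sqrt n)$, which is below $\delta N$ for large $n$. Lemma 3.2 gives $U\ge(1-3\delta)N\ge(\kappa-\varepsilon)L$. ∎

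Evaluating $\Phi(x)$ is a concave maximization problem. So, unless P = NP, no polynomial-time algorithm always finds a certificate within a factor $\kappa-\varepsilon$ of $U$. The rounding of Section 3.1 reaches this limit.

**Theorem 4.2.** *Fix $\varepsilon>0$. Given an instance and $\eta\in(0,1)$, one can find $x\in\mathcal X$ with $\Phi(x)\le(\kappa+\varepsilon)U+\eta$, in time polynomial in the input size and $\log(1/\eta)$.*

When $U$ is large, we round a convex relaxation. When $U$ is small, we enumerate the few people whose slope $\theta_t$ is far from one. Appendix B gives the proof.

## 5 Correlated Uncertainty

Theorem 3.1 covers ellipsoids whose covariance is diagonal, or block diagonal by person, as long as the probabilities $x_{st}$ are bounded away from zero. Correlations between people change the answer completely.

**Theorem 5.1.** *For every $\mathcal X$ and $\mathcal Y$, we have $U\le O(n/\log n)\cdot L$. Conversely, for every large even $n$ there is an instance with a total budget and an ellipsoidal set, with positive definite $\Sigma$, such that*
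$$L\le\lceil\log_2n\rceil+1\qquad\text{and}\qquad U\ge n/7.$$

In these instances no budget can guarantee more than logarithmically many people, yet every certificate $\Phi(x)$ exceeds a constant fraction of the population. The construction uses $n^{O(\log n)}$ channels. Both parts are proved in Appendix C.

## 6 Conclusion

Strong duality fails for Robust Budget Allocation, but under a separable convex budget it holds up to the factor $e/(e-1)$ and one person. For D-norm sets this factor is both the worst gap on large instances and the limit of efficient computation. Without separability, the worst ratio is $\Theta(n/\log n)$.

Three finer questions remain open. The best bound for budgeted sets with no additive term lies between $1.87$ and $2.7$. The asymptotic factor for diagonal ellipsoids alone lies between $1.2$ and $e/(e-1)$. Finally, our reduction uses a general polytope $\mathcal Y$, and we have not determined the approximability of $U$ under a total budget.

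## A Small Values versus Large Values

We construct D-norm instances with $U>1.87\,L$. Use the matching of Section 3.2 on $k$ people, where $k=b=\delta^{-3}$, with total budget $C=bk$. Set $\hat x_t=1-3/(2b)$, $u_t=1$ and $\gamma=k-1$. The adversary thus picks $c\in[0,\frac32]^k$ with $\sum_t c_t\ge\frac32$.

Add one channel that reaches $k$ new people, each with known failure probability $e^{-1/(2kC)}$. Spending $\beta C$ on it influences $k\varphi(\beta/(2k))=\beta/2-o(1)$ people. All error terms are uniform as $\delta\to0$.

If the advertiser spends $\beta C$ on the new channel, some matching channel has $v_t\le1-\beta$. The adversary answers with $c=\frac32\mathbf 1_{\{t\}}$. By (1) with $\theta=1/3$, the influence is at most
$$\varphi\big(\tfrac32(1-\beta)\big)+\tfrac\beta2+o(1)\le g(\tfrac13)+\tfrac12+o(1).$$
Hence $L\le\frac76-\frac{\ln3}3+o(1)<0.801$ for small $\delta$.

Now fix $c$. If some $c_t>\delta$, spend $\delta C$ on channel $t$ and the rest on the new channel. Then $c_tv_t\ge1/\delta$, and the influence is $\frac32-o(1)$. Otherwise take $v=\mathbf 1$, which yields at least $(1-\delta)\sum_t c_t\ge\frac32-o(1)$. So $U/L>1.87$ for small $\delta$. ∎

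## B Proof of Theorem 4.2

We use the following consequence of the ellipsoid method [Grötschel et al., 1988]. A Lipschitz convex function that can be evaluated efficiently to any precision can be minimized over a rational polytope to additive error $\eta$. The time is polynomial in the input size, the logarithm of the Lipschitz constant, and $\log(1/\eta)$.

Fix a rational $\delta\in(0,\frac14)$ with $2\delta\le\varepsilon$. By Lemma 2.1(a), some pair $(\theta^*,x^*)$ has $\Psi(\theta^*,x^*)=U$. We construct polynomially many candidates, evaluate $\Phi$ on each to accuracy $\eta/4$, and return the best.

### B.1 Large values

Let $K=4n^2$ and $\Theta=\{0,1/K,\dots,1\}$. For each $t\in T$ and $\theta\in\Theta$, introduce a probability $\pi_{t\theta}\ge0$ and a vector $\xi_{t\theta}$ with $\pi_{t\theta}\hat x_t\le\xi_{t\theta}\le\pi_{t\theta}u_t$. Require $\sum_\theta\pi_{t\theta}=1$. These variables describe a random pair for person $t$, equal to $(\theta,\xi_{t\theta}/\pi_{t\theta})$ with probability $\pi_{t\theta}$.

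We minimize $G+W$, as defined in (2), subject to $\sum_t\mathbb E[R_t(x_t)]\le\gamma$. The constraint is linear because $R_t$ is affine. The term $G$ is linear too. The term $W$ is $\sigma$ applied to nonnegative combinations of the scalar functions
$$-\pi\ln(\xi/\pi)=\max_{\hat x_{st}\le r\le u_{st}}\big\{\pi(1-\ln r)-\xi/r\big\}.$$
The right side is convex and Lipschitz on the whole plane. So the program can be solved in polynomial time.

Round each $\theta_t^*$ down to $\Theta$. This does not increase the $\sigma$ term. By convexity, it raises each $g(\theta_t^*)$ by at most
$$g(0)-g(1/K)=(1+\ln K)/K\le2/\sqrt K=1/n.$$
The program therefore has value at most $U+1$, and we can find a feasible point of value at most $U+2$.

Now apply Proposition 3.1, with two changes that keep all numbers rational. First, replace $\kappa$ by a rational $\kappa'\in[\kappa,\kappa+\delta]$. This is allowed because Lemma 3.1 only needs $\kappa'\varphi(1)\ge1$ and $\kappa'\varphi(\frac74)\ge\frac54$. Second, replace the costs in (3) by rational upper bounds within $1/n$, which adds at most $1$ to its value.

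The result is a point $x\in\mathcal X$ with
$$\Phi(x)\le\kappa'(U+2)+2\le(\kappa+\delta)U+6.$$
If $U\ge6/\delta$, this is at most $(\kappa+\varepsilon)U$.

### B.2 Small values

Suppose $U<6/\delta$. Choose an integer constant $K'$ with $1-g(1/K')\le\delta\,g(1-\delta)$. Define $\theta'$ by raising each $\theta_t^*>1-\delta$ to $1$, and rounding the other entries down to multiples of $1/K'$.

Each term $g(\theta_t^*)$ grows by a factor of at most $1+\delta$. The $\sigma$ term grows by a factor of at most $1/(1-\delta)$. Hence
$$\Psi(\theta',x^*)\le U/(1-\delta)\le\kappa U.$$

Since $\sum_t g(\theta_t^*)\le U$, at most $6/(\delta\,g(1-\delta))$ entries of $\theta'$ differ from $1$. This bound is a constant, so we can enumerate all such vectors $\theta'$ in polynomial time. For each one, minimize the convex function $\Psi(\theta',\cdot)$ over $\mathcal X$ to accuracy $\eta/2$. By Lemma 2.1(a), one of the resulting points has $\Phi(x)\le\kappa U+\eta/2$. ∎

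## C Proof of Theorem 5.1

### C.1 Upper bound

Let $n\ge2$. If $L\le1/2$, Lemma 2.2 gives $U\le2L$. So assume $L>1/2$, and put $k=\lceil14L\rceil\le16L$. If $k>(\ln n)/4$, then $U\le n\le64Ln/\ln n$. Otherwise let $q=\lfloor\ln n/(2k)\rfloor$, which is at least $\ln n/(4k)$.

Take the random pair of Lemma 2.1(b), and let $A=\{t:\theta_t<1/2\}$. Since $g(1/2)>1/7$, we have $\mathbb E|A|\le7G\le7L$. By Markov's inequality, $|A|\le k$ with probability at least $1/2$.

Partition $T$ into $kq$ groups, each of size at most $n/(kq)+1$. Every set of at most $k$ people lies in a union of $k$ groups, and there are at most $2^{kq}\le\sqrt n$ such unions. So one union $D$ satisfies
$$|D|\le n/q+k,\qquad\Pr[A\subseteq D]\ge\frac1{2\sqrt n}.$$

Let $x'=\mathbb E[x\mid A\subseteq D]$, which lies in $\mathcal X$ by convexity. On the event $A\subseteq D$, every $t\notin D$ has $\theta_t\ge1/2$. For these people, Jensen's inequality gives
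$$z(x_t')\le\mathbb E[z(x_t)\mid A\subseteq D]\le4\sqrt n\,\mathbb E[\theta_t z(x_t)].$$
Set $\theta_t'=0$ on $D$ and $\theta_t'=1$ elsewhere. Then
$$U\le\Psi(\theta',x')\le|D|+4\sqrt n\,W\le\Big(\frac{64n}{\ln n}+16+4\sqrt n\Big)L.$$

### C.2 A polytope with a large gap

Split the people into groups $T_1$ and $T_2$, each of size $h=n/2$. Let $k=\lceil\log_2n\rceil$ and $M=\binom hk$, so that $M\ge h$ for large $n$. One channel $s_0$ reaches all of $T_1$. For each $k$-element set $A\subseteq T_1$, a channel $s_A$ reaches all of $T_2$. The total budget is $4M$.

The adversary chooses a probability vector $\lambda$ on these sets $A$. It determines the success probabilities $p=1-x$ by
$$p_{s_0,t}=\frac12\sum_{A\ni t}\lambda_A\quad(t\in T_1),\qquad p_{s_A,t}=\frac{\lambda_A}{4h}\quad(t\in T_2).$$
Let $\mathcal P\subset[\frac12,1]^E$ be the resulting polytope of vectors $x$.

**The advertiser moves first.** Some set $A$ has $y(s_A)\le4$, and the adversary takes $\lambda_A=1$. At most $k$ people in $T_1$ can be influenced. Each person in $T_2$ is influenced with probability at most $1-(1-\frac1{4h})^4\le1/h$. So $L\le k+1$.

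**The adversary moves first.** Fix $\lambda$, and let $D=\{t\in T_1:\sum_{A\ni t}\lambda_A\ge1/(2h)\}$.

If $|D|\ge h/2$, spend everything on $s_0$. Each person in $D$ is influenced with probability at least $\varphi(M/h)\ge\varphi(1)$.

Now suppose $|D|<h/2$. The sets $A\not\subseteq D$ have total weight at most $h\cdot\frac1{2h}=\frac12$. The remaining weight lies on $\binom{|D|}k\le2^{-k}M\le M/(2h)$ sets, so some $\lambda_A\ge h/M$. Spending everything on $s_A$ influences each person in $T_2$ with probability at least $\varphi(1)$.

In both cases the influence is at least $h\varphi(1)/2$. So $U\ge n\varphi(1)/4>n/7$.

### C.3 From the polytope to an ellipsoid

The affine hull of $\mathcal P$ is obtained by allowing all real $\lambda$ with $\sum_A\lambda_A=1$. The constraints $x_{s_A,t}\le1$ force $\lambda\ge0$. Hence $\mathcal P=\mathrm{Box}(0,1)\cap\mathrm{aff}(\mathcal P)$.

Let $\hat x$ correspond to the uniform $\lambda$, and let $\Pi$ be the orthogonal projection onto the linear space $\mathrm{aff}(\mathcal P)-\hat x$. For $\tau>0$, let $\mathcal X_\tau$ be the ellipsoidal set with
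$$\Sigma=\Pi+\tau^2(I-\Pi),\qquad\gamma=|E|.$$
Each $\mathcal X_\tau$ contains $\mathcal P$, so $L\le k+1$ still holds.

As $\tau\downarrow0$, the compact sets $\mathcal X_\tau$ decrease to $\mathcal P$. They therefore eventually lie in $[\frac14,1]^E$, where $\Phi$ is continuous, and $\min_{\mathcal X_\tau}\Phi$ tends to $\min_{\mathcal P}\Phi>n/7$. Every sufficiently small $\tau$ gives the required instance. ∎
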